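\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\tikzset{box/.style={rectangle,draw,minimum width=2cm,minimum height=0.7cm},
arrow/.style={thick,->,>=stealth}}

\title{Approximations of Every Order to Stochastic Schemes by Autonomous Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
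\maketitle

\begin{abstract}
Backward error analysis explains a numerical scheme through a nearby differential equation that the scheme follows to high order. For stochastic differential equations (SDEs), the usual expansion in the step size breaks down almost at once. General results of arbitrary order either replace the modified equation by a formal operator or capture only the invariant measure. We prove that modified SDEs of every weak order nevertheless exist. The result covers uniformly elliptic schemes with smooth bounded coefficients in dimension at least two, with or without momentum. The modified equation is autonomous, lives in the original state space, and keeps the original diffusion coefficient. For symmetric schemes with step size $h$, such as Euler--Maruyama, its drift is within $\cO(h^\nu)$ of the original one for any $\nu<1/2$. The exponent $1/2$ is optimal for this class.
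\end{abstract}

\section{Introduction}
This paper constructs autonomous diffusions that follow a given stochastic scheme to any prescribed weak order. The simplest such scheme is the Euler--Maruyama method. To simulate
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t
\end{equation}
in $\R^d$, one draws independent standard Gaussian vectors $\gamma(n)$ and iterates
$$
\chi_{n+1}=\chi_n+h\,b(\chi_n)+\sqrt h\,\sigma(\chi_n)\gamma(n).
$$
With a sampled negative gradient in place of $b$ and constant $\sigma$, this is stochastic gradient Langevin dynamics. Adding a term $\zeta(\chi_n-\chi_{n-1})$ gives a heavy ball version.

When $\sigma=0$, it is classical that for every $p$ the Euler iterates agree, up to $\cO(h^p)$, with the flow of a vector field close to $b$ \cite{HLW}. We consider the stochastic counterpart.
\begin{quote}
Given $p$, is there an It\^o equation close to (\ref{sde}), with coefficients independent of time, whose solution satisfies $\E g(\chi_n)-\E g(X^h_{nh})=\cO(h^p)$ for all smooth $g$ and all fixed positive times?
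\end{quote}

Shardlow \cite{Shardlow} looked for coefficients that are polynomials in $h$. He reached $p=2$ for additive noise, and found that this approach fails for the Euler scheme at higher orders and for multiplicative noise. Zygalakis \cite{Zygalakis} treated further schemes, and obtained exact modified equations in the linear Gaussian case. The obstacle is that the expansion of Talay and Tubaro \cite{TT} leads to a modified generator $L+hL_1+h^2L_2+\cdots$ with derivatives of order three and higher, whereas the generator of a diffusion has order two. Debussche and Faou \cite{DF} therefore worked with this formal operator itself. They obtained estimates of every order over long times on the torus, but no process. Modified drifts of every order are available when only the invariant measure is to be matched \cite{AVZ,BL}. The diffusion approximations of stochastic gradient descent in \cite{LTE,AP,Lu}, which use a smaller noise scaling, also stop at order two. To our knowledge, the question above has remained undecided for coefficients that are not power series in $h$.

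Theorem \ref{main} answers it affirmatively for elliptic schemes in dimension $d\ge2$. We start from the device used by Lu \cite{Lu} for momentum methods: double the state to $(\chi_{n+1},\chi_n)$, and compare the resulting Markov chain with the solution of a backward equation. In our scaling the second half of the state is a fast variable, and eliminating it produces derivatives of high order. We then run this device in reverse. A diffusion whose drift oscillates on a small length $\ell$ is also a doubled system, with fast variable $X/\ell$. Its effective generator has derivatives of every order, and we show that they can be prescribed. Since $X/\ell$ is a function of $X$, no variable has actually been added.

No theorem of \cite{Lu} is needed below. Two-scale expansions come from periodic homogenization \cite{BLP}, and we separate the scales by Chang's transformation \cite{Chang}. It is known that shear flows enhance diffusion and that potential flows reduce it \cite{Taylor,VA}. Reaching a target through the squared amplitudes of superposed waves is an idea of Nash \cite{Nash}. The new step is that such waves realize all the higher order terms of a scheme at once.

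Section \ref{prelim} fixes notation and assumptions, and Section \ref{secmain} states the result. Section \ref{secop} expands both doubled systems, and Section \ref{secsde} makes the two expansions agree. Section \ref{seclimits} shows that two features of the result are unavoidable.

\section{Preliminaries}\label{prelim}
We collect the spaces, the standard facts and the hypotheses used in the proofs.

\subsection{Spaces}
Let $\cB=C_b^\infty(\R^d)$ be the space of bounded smooth functions with bounded derivatives of all orders. We use functions of a second variable $y\in\R^d$ in two ways. In the \emph{discrete case}, $E_n$ is the space of polynomials in $y$ of degree at most $n$. In the \emph{continuous case}, it is the space of $2\pi\Z^d$-periodic trigonometric polynomials of degree at most $n$. In both cases put
$$
\cE=\bigcup_n C_b^\infty(\R^d;E_n)\supset\cB .
$$
An \emph{operator of order at most $j$} has the form $\sum_{|\alpha|\le j}K_\alpha(x)\partial_x^\alpha$. Here each $K_\alpha(x)$ maps every $E_n$ into some $E_{n'}$, by a matrix with entries in $\cB$.

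For $q\ge0$, let $\cS^q$ be the set of formal series $K=\sum_{j\ge q}\eps^jK_j$ in which $K_j$ has order at most $j-q$. The \emph{$q$-symbol} of $K$ is the formal power series in $\theta\in\R^d$ given by
$$
\sum_{j\ge q}\ \sum_{|\alpha|=j-q}K_{j,\alpha}(x)\,\theta^\alpha .
$$
For instance, $\eps\nabla_x$ has $0$-symbol $\theta$. The $q$-symbol vanishes exactly when $K\in\cS^{q+1}$. By the Leibniz rule, $\cS^q\cS^{q'}\subset\cS^{q+q'}$, and the symbol of a product is the product of the symbols. For formal series, $\cO(\eps^j)$ means divisible by $\eps^j$.

\subsection{Kolmogorov's Equation}
For the first statement below see \cite{Kunita}. The second combines Doeblin's theorem with parabolic regularity; see \cite[Chapter 3]{BLP}.

\begin{lemma}\label{kolm}
Let $b$ and $\sigma$ have entries in $\cB$, and let $L$ and $P_t$ be the generator and semigroup of (\ref{sde}). For $g\in\cB$, the function $u=P_tg$ is smooth, solves $\partial_tu=Lu$, and satisfies $\|P_tg\|_{C^r}\le C_{r,T}\|g\|_{C^r}$ for $t\le T$. If $b$ and $\sigma$ are $\Z^d$-periodic and $\sigma\sigma^T$ is positive definite, then there are a probability measure $\mu$ and a constant $c>0$ such that
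$$
\|P_tg-\mu(g)\|_{C^r}\le C_re^{-ct}\|g\|_{C^r}
$$
for all periodic $g\in\cB$ and all $t\ge0$.
\end{lemma}

\subsection{Assumptions}
Let $\zeta\in[0,1)$ and let $\gamma(0),\gamma(1),\dots$ be independent and identically distributed. We study schemes of the form
\begin{equation}\label{scheme}
\chi_{n+1}=\chi_n+\sqrt h\,H_{\gamma(n)}(\chi_n,\sqrt h)+\zeta(\chi_n-\chi_{n-1}),\qquad \chi_{-1}=\chi_0=x .
\end{equation}
\begin{enumerate}
\item[(A1)] $H_\gamma(x,\eps)$ is smooth on $\R^d\times[-1,1]$. The supremum norms of $H_\gamma$ and of each of its partial derivatives have finite moments of all orders.
\item[(A2)] $\E H_\gamma(x,0)=0$ for all $x$.
\item[(A3)] $\Sigma(x)=\E[H_\gamma(x,0)H_\gamma(x,0)^T]$ is positive definite, uniformly in $x$.
\end{enumerate}
The limiting equation is (\ref{sde}) with
$$
b=\frac{\E\,\partial_\eps H_\gamma(\cdot,0)}{1-\zeta},\qquad \sigma=\frac{\Sigma^{1/2}}{1-\zeta}.
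$$
We write $a=\frac12\sigma\sigma^T$, so that $L=b\cdot\nabla+a:\nabla^2$.

We call the scheme \emph{symmetric} if $H_\gamma(x,\eps)$ and $-H_\gamma(x,-\eps)$ have the same law for all $x$ and $\eps$. The Euler--Maruyama scheme, with $H_\gamma=\sigma\gamma+\eps b$, is symmetric. So is stochastic gradient Langevin dynamics, with or without momentum.

\section{Main Theorem}\label{secmain}
We write $\E_x$ for expectation when the process starts at $x$.

\begin{theorem}\label{main}
Assume (A1), (A2), (A3) and $d\ge2$. Fix $x_0\in\R^d$, positive integers $p$ and $r$, and $\nu<1/4$. If the scheme is symmetric, any $\nu<1/2$ is allowed. Then for small $h$ there are vector fields $b_h\in\cB^d$ with
$$
\|b_h-b\|_{C^r}=\cO(h^\nu),
$$
and integers $j(h)\to\infty$, such that the solution of
\begin{equation}\label{modified}
dX^h_t=b_h(X^h_t)\,dt+\sigma(X^h_t)\,dW_t
\end{equation}
has the following property. For all $g\in\cB$ and $0<t_0<T<\infty$,
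$$
\sup_{x\in x_0+2^{-j(h)}\Z^d}\ \ \sup_{t_0\le nh\le T}\bigl|\E_xg(\chi_n)-\E_xg(X^h_{nh})\bigr|=\cO(h^p).
$$
If $H$ is $\Z^d$-periodic in $x$, then so is $b_h$, and for periodic $g$ one may take $T=\infty$.
\end{theorem}

\begin{remark}
The drift does not depend on $g$, $t_0$ or $T$. With $x_0=0$, one family of equations serves every starting point with dyadic coordinates. Theorem \ref{limits} shows that the grid cannot be replaced by a ball, and that $\nu>1/2$ is impossible in general.

For $d=1$, we may append an independent coordinate with increments $H=\pm1$ and apply the theorem in the plane. The scheme is then approximated to order $p$ by the first coordinate of an autonomous planar diffusion.
\end{remark}

\begin{remark}
As an illustration, take $L=\Delta$ in the plane and add the drift $2\delta\ell^{-1}\cos(x_1/\ell)$ in the second coordinate. To second order in $\delta$, Lemma \ref{symbols} gives the effective generator
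$$
\Delta+2\delta^2\bigl(\partial_2^2-4\ell^2\partial_1^2\partial_2^2+16\ell^4\partial_1^4\partial_2^2-\cdots\bigr).
$$
The higher derivatives are quadratic in the amplitude. To imitate a term of size $h$, we take $\ell$ to be a very small power of $h$ and $\delta$ slightly larger than $\sqrt h$. An expansion of the drift in powers of $h$ cannot detect this.
\end{remark}

\section{Operator Approximation}\label{secop}
We treat two doubled systems $(X,Y)$ together. Both start at $(x,0)$.

In the \emph{discrete case}, let $\eps=\sqrt h$, $X_{nh}=\chi_n$ and $Y_{nh}=(\chi_n-\chi_{n-1})/\eps$. This is a Markov chain with transition operator
$$
\cT w(x,y)=\E\,w(x+\eps y',y'),\qquad y'=\zeta y+H_\gamma(x,\eps).
$$
Let $\cG=\sum\eps^j\cG_j$ be the Taylor series of $\cT-I$. Each derivative in $x$ comes with a factor $\eps$, so $\cG\in\cS^0$. For $w$ with values in $E_n$, Taylor's theorem and (A1) give
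\begin{equation}\label{remainder}
\Bigl|(\cT-I)w-\sum_{j\le J}\eps^j\cG_jw\Bigr|\le C\eps^{J+1}(1+|y|)^{n+J+1}\|w\|_{C^{J+1}} .
\end{equation}
Also $|Y_{nh}|\le\sum_{i<n}\zeta^{n-1-i}\sup|H_{\gamma(i)}|$. Hence every moment of $Y$ is bounded uniformly in $n$ and $h$.

In the \emph{continuous case}, let $\beta=\sum_{j\ge1}\eps^j\beta_j$ be a finite sum, where each $\beta_j\in\cE^d$ has mean zero in $y$. Consider
\begin{equation}\label{doubled}
dX_t=\bigl(b(X_t)+\eps^{-1}\beta(X_t,Y_t)\bigr)dt+\sigma(X_t)\,dW_t,\qquad Y_t=(X_t-x)/\eps .
\end{equation}
Its generator is $\eps^{-2}\cG$, where
\begin{equation}\label{generator}
\cG=a:\widetilde\nabla^2+\eps\,b\cdot\widetilde\nabla+\beta\cdot\widetilde\nabla\in\cS^0,\qquad \widetilde\nabla=\nabla_y+\eps\nabla_x .
\end{equation}

\begin{theorem}\label{expansion}
In either case there are series of operators $S=I+\cO(\eps)$ and $\cL=L+\cO(\eps)$ on $\cB$, with
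$$
S\in\cS^0,\qquad \eps^2\cL\in\cS^0,\qquad S1=1,\qquad \cL1=0,
$$
for which the following holds. Let $g\in\cB$, and let $u=\sum\eps^ju_j$ be the formal solution of $\partial_tu=\cL u$, $u(0)=g$. That is,
\begin{equation}\label{uj}
u_0(t)=P_tg,\qquad u_j(t)=\sum_{i=1}^j\int_0^tP_{t-s}\cL_iu_{j-i}(s)\,ds .
\end{equation}
Then for every $J$ and $0<t_0<T<\infty$,
$$
\E_xg(X_t)=\sum_{j\le J}\eps^j(Su)_j(t,x)+\cO(\eps^{J+1}),
$$
uniformly in $x\in\R^d$ and $t\in[t_0,T]$, with $t\in h\mathbb N$ in the discrete case. If all data are $\Z^d$-periodic in $x$, one may take $T=\infty$. For a symmetric scheme, $S$ and $\cL$ contain only even powers of $\eps$.
\end{theorem}

For the Euler scheme this is the expansion of \cite{TT,DF}. We need a construction that also shows how $S$ and $\cL$ depend on $\beta$. Figure \ref{flow} shows how it enters the proof of Theorem \ref{main}.

\begin{figure}[H]
\centering
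\begin{tikzpicture}
\node (a) [box] at (0,0) {Lemma \ref{frozen}};
\node (b) [box] at (0,-1.2) {Lemma \ref{decouple}};
\node (c) [box] at (0,-2.4) {Lemma \ref{layer}};
\node (d) [box] at (0,-3.6) {Theorem \ref{expansion}};
\node (e) [box] at (3.5,-1.2) {Lemma \ref{symbols}};
\node (f) [box] at (7,-1.2) {Lemma \ref{span}};
\node (g) [box] at (7,-2.4) {Lemma \ref{base}};
\node (h) [box] at (3.5,-2.4) {Theorem \ref{matching}};
\node (i) [box] at (3.5,-3.6) {Theorem \ref{main}};
\draw[arrow] (a)--(b); \draw[arrow] (b)--(c); \draw[arrow] (c)--(d);
\draw[arrow] (b)--(e); \draw[arrow] (e)--(h); \draw[arrow] (f)--(g);
\draw[arrow] (g)--(h); \draw[arrow] (h)--(i); \draw[arrow] (d)--(i);
\end{tikzpicture}
\caption{Dependencies in the proof of Theorem \ref{main}}
\label{flow}
\end{figure}

Below, $s=t/\eps^2$ is the fast time. In the discrete case, $\partial_sw$ means $w(s+1)-w(s)$.

\begin{lemma}\label{frozen}
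There is a projection $\Pi$ of $\cE$ onto $\cB$, of order zero, with $\Pi\cG_0=\cG_0\Pi=0$. On $\ker\Pi$, the operator $\cG_0$ has an inverse of order zero. Solutions of $\partial_sw=\cG_0w$ in $\ker\Pi$ with values in $E_n$ satisfy
$$
\|w(s)\|_{C^r}\le C_{n,r}e^{-cs}\|w(0)\|_{C^r}
$$
for some $c>0$.
\end{lemma}

\begin{proof}
In the continuous case, let $\Pi$ be the mean in $y$. The operator $\cG_0$ multiplies $e^{ik\cdot y}$ by $-k^Ta(x)k$, so the claims follow from (A3).

In the discrete case, $(I+\cG_0)w=\E\,w(x,\zeta y+H_\gamma(x,0))$. In the monomial basis of $E_n$, this is a triangular matrix with entries in $\cB$ and diagonal entries $\zeta^{|\alpha|}$. Its eigenvalue $1$ is simple and belongs to the constants. The other eigenvalues lie in $[0,\zeta]$. On any compact set avoiding the eigenvalues, its resolvent has entries bounded in every $C^r$ norm. Let $\Pi$ be the Riesz projection at $1$. Cauchy's formula on the circle of radius $(1+\zeta)/2$ about the origin gives the inverse and the decay on $\ker\Pi$.
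\end{proof}

With respect to $\cE=\cB\oplus\ker\Pi$, write
$$
\cG=\begin{pmatrix}A&B\\C&D\end{pmatrix}.
$$
By Lemma \ref{frozen}, the blocks $A,B,C$ are $\cO(\eps)$, and a Neumann series gives $D^{-1}\in\cS^0$.

\begin{lemma}\label{decouple}
There are unique series $R:\ker\Pi\to\cB$ and $Z:\cB\to\ker\Pi$ in $\cS^0$ with
\begin{equation}\label{riccati}
RD-AR=-B+RCR,\qquad DZ-ZA=-C+ZBZ .
\end{equation}
Both are $\cO(\eps)$. Define
$$
\cK=A+RC,\qquad \Psi=\begin{pmatrix}I&R\end{pmatrix},\qquad \Phi=\begin{pmatrix}I\\Z\end{pmatrix}(I+RZ)^{-1}.
$$
Then $\Psi\cG=\cK\Psi$, $\cG\Phi=\Phi\cK$ and $\Psi\Phi=I$. Moreover, $\cK1=0$, $\Phi1=1$ and $\cK=\eps^2L+\cO(\eps^3)$.
\end{lemma}

\begin{proof}
Rewrite (\ref{riccati}) as
\begin{equation}\label{fixed}
R=(-B+AR+RCR)D^{-1},\qquad Z=D^{-1}(-C+ZA+ZBZ).
\end{equation}
The $j$th coefficient of each right side involves only earlier coefficients of the unknown. So the solutions exist, are unique, and are the coefficientwise limits of the iteration started at zero.

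The first equation of (\ref{riccati}) says that $\Psi\cG=\cK\Psi$. The second says that $\cG\binom IZ=\binom IZ(A+BZ)$. Applying $\Psi$ to the latter gives $\cK(I+RZ)=(I+RZ)(A+BZ)$, and hence $\cG\Phi=\Phi\cK$. The identity $\Psi\Phi=I$ is immediate. Since $\cG1=0$, we have $A1=C1=0$. Then $Z1=0$ by (\ref{fixed}), so $\cK1=0$ and $\Phi1=1$.

It remains to identify $\cK$. In the continuous case, $A=\eps^2L$ and $C=\beta\cdot\eps\nabla_x=\cO(\eps^2)$, which proves the claim. In the discrete case, put $z=x+\eps\zeta y/(1-\zeta)$ and let $\tilde g$ be the Taylor series of $g(z)$. One step of the chain changes $z$ by $\eps H_\gamma(x,\eps)/(1-\zeta)$. By (A2), it follows that $\cG\tilde g=\eps^2Lg+\cO(\eps^3)$. Therefore
$$
\cK\Psi\tilde g=\Psi\cG\tilde g=\eps^2Lg+\cO(\eps^3).
$$
The map $g\mapsto\Psi\tilde g$ is $I+\cO(\eps)$, and inverting it completes the proof.
\end{proof}

We can now define the series in Theorem \ref{expansion}:
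\begin{equation}\label{SL}
Sg=(\Phi g)|_{y=0},\qquad
\cL=\begin{cases}\eps^{-2}\cK&\text{in the continuous case,}\\ \eps^{-2}\log(I+\cK)&\text{in the discrete case.}\end{cases}
\end{equation}

\begin{lemma}\label{layer}
Let $w=\sum\eps^jw_j$ be the formal solution of $\partial_sw=\cG w$ with $w(0)=g-\Phi g$. Each $w_j(s)$ takes values in a fixed space $E_n$ and decays exponentially in every $C^r$ norm.
\end{lemma}

\begin{proof}
The coefficients are determined by $\partial_sw_j=\cG_0w_j+\sum_{i\ge1}\cG_iw_{j-i}$. Since $\cG_0$ preserves each $E_n$, the first claim follows by induction.

We have $\Psi w(0)=g-g=0$ and $\partial_s\Psi w=\cK\Psi w$. As $\cK=\cO(\eps)$, all coefficients of $\Psi w$ vanish. Thus
$$
\Pi w_j=-\sum_{i\ge1}R_i(I-\Pi)w_{j-i}.
$$
If $w_0,\dots,w_{j-1}$ decay exponentially in every $C^r$ norm, then so does $\Pi w_j$. The same holds for $(I-\Pi)w_j$, by Duhamel's formula and Lemma \ref{frozen}.
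\end{proof}

\subsection{Proof of Theorem \ref{expansion}}
The algebraic properties of $S$ and $\cL$ follow from Lemma \ref{decouple}. By Lemma \ref{kolm}, all derivatives of each $u_j$ are bounded on $[0,T]\times\R^d$. Put
$$
U(t)=\sum_{j\le J+2}\eps^j\bigl[(\Phi u)_j(t)+w_j(t/\eps^2)\bigr],
$$
so that $U(0)=g$.

In the continuous case, $\eps^2\partial_t\Phi u=\Phi\cK u=\cG\Phi u$ as formal series. Hence $(\partial_t-\eps^{-2}\cG)U=\cO(\eps^{J+1})$ uniformly. It\^o's formula, applied to $t'\mapsto U(t-t',X_{t'},Y_{t'})$, gives
\begin{equation}\label{compare}
\E_xg(X_t)=U(t,x,0)+\cO(\eps^{J+1}).
\end{equation}

In the discrete case,
$$
(I+\cG)\Phi u=\Phi e^{\eps^2\cL}u=\sum_{i\ge0}\frac{\eps^{2i}}{i!}\,\partial_t^i\Phi u,
$$
which is the Taylor series of $\Phi u(t+h)$. Together with (\ref{remainder}), this yields
$$
|U(t+h)-\cT U(t)|\le C\eps^{J+3}(1+|y|)^C .
$$
We telescope $\E\,U((n-i)h,X_{ih},Y_{ih})$ over $0\le i\le n$. There are at most $T/\eps^2$ steps and the moments of $Y$ are bounded, so (\ref{compare}) holds again.

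For $t\ge t_0$, the terms $w_j(t/\eps^2)$ are smaller than every power of $\eps$, by Lemma \ref{layer}. This proves the expansion.

Suppose next that the data are periodic. Since $\cL_i1=0$, induction in (\ref{uj}) with Lemma \ref{kolm} shows that each $u_j$ converges exponentially fast to a constant, with all its derivatives. Since $\Phi1=1$, these constants contribute nothing to the residuals above. Both residual bounds therefore gain a factor $e^{-ct}$, and (\ref{compare}) holds uniformly in $t$.

Finally, suppose the scheme is symmetric, and let $Ow(x,y)=w(x,-y)$. Then $\cG(-\eps)=O\cG(\eps)O$, and $O$ commutes with $\Pi$. Uniqueness in Lemma \ref{decouple} gives $R(-\eps)=R(\eps)O$ and $Z(-\eps)=OZ(\eps)$. Hence $\cK$, $S$ and $\cL$ are even. \qed

\begin{remark}\label{parameter}
Neither $\cG_0$ nor $L$ depends on $\beta$. If $\beta$ depends polynomially on a parameter, then so does every coefficient constructed above. The estimate is then uniform when the parameter ranges over a bounded interval.
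\end{remark}

\section{SDE Approximation}\label{secsde}
We now work in the continuous case, and write $\ell$ in place of $\eps$. The aim is to prescribe $S$ and $\cK$ by choosing $\beta$.

\begin{theorem}\label{matching}
Let $d\ge2$ and $M,m\ge1$. Let $S^*$ and $\cK^*$ be series of operators on $\cB$ such that $S^*-I$ and $\cK^*-\ell^2L$ belong to $\cS^{2M+1}$ and annihilate constants. Then there is a field $\beta=\sum_{j=M}^{M+m}\ell^j\beta_j$, with each $\beta_j\in\cE^d$ of mean zero in $y$, for which
$$
S=S^*+\cO(\ell^{m+1}),\qquad \cK=\cK^*+\cO(\ell^{m+1}).
$$
If the data are periodic in $x$, so is $\beta$. If the coefficients of $S^*$ and $\cK^*$ depend polynomially on a parameter, so does $\beta$.
\end{theorem}

Let $\cP$ be the space of real polynomials in $\theta$ of degree at most $m$ with no constant term. Write $[\,\cdot\,]$ for Taylor truncation at degree $m$. For a positive definite matrix $a$, a wave vector $k\in\R^d\setminus\{0\}$ and a vector $c\in\mathbb C^d$, put $\Omega_k=k^Tak-2i\,k^Ta\theta$ and
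$$
f_a(k,c)=\Bigl[2\operatorname{Re}\frac{c\cdot\theta}{\Omega_k}\Bigr],\qquad
q_a(k,c)=\Bigl[2\operatorname{Re}\frac{(c\cdot\theta)\,(\bar c\cdot(\theta+ik))}{\Omega_k}\Bigr].
$$
The dot product is bilinear, and both expressions lie in $\cP$. Given a list $(k_l,c_l)_{l\le n}$ and amplitudes $\rho\in\R^n$, define
$$
G_a(\rho)=\Bigl(\sum_l\rho_l\,f_a(k_l,c_l),\ \sum_l\rho_l^2\,q_a(k_l,c_l)\Bigr)\in\cP\times\cP .
$$
We call the list \emph{admissible} if $\pm k_1,\dots,\pm k_n$ are $2n$ distinct points of $\Z^d$. In that case, for $\rho\in\cB^n$ we set
$$
\beta[\rho](x,y)=\sum_l\rho_l(x)\bigl(c_le^{ik_l\cdot y}+\bar c_le^{-ik_l\cdot y}\bigr).
$$

\begin{lemma}\label{symbols}
Fix an admissible list, and let $\beta=\ell^M\beta[\rho]+\cO(\ell^{M+1})$.
\begin{enumerate}
\item The pair $(S-I,\ \cK-\ell^2L)$ lies in $\cS^M\times\cS^{2M}$. Its truncated symbols are $G_{a(x)}(\rho(x))$.
\item Let $j\ge1$ and $\omega\in\cB^n$. Adding $\ell^{M+j}\beta[\omega]$ to $\beta$ changes $(S,\cK)$ by an element of $\cS^{M+j}\times\cS^{2M+j}$. Its truncated symbols are $G'_{a(x)}(\rho(x))\,\omega(x)$.
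\end{enumerate}
\end{lemma}

\begin{proof}
\textit{1.} The first two terms of (\ref{generator}) preserve each Fourier mode in $y$, and the third lies in $\cS^M$. So $B,C\in\cS^M$, and the iteration (\ref{fixed}) gives $R,Z\in\cS^M$.

The $0$-symbol of $A$ is $\theta^Ta\theta$. That of $D$ multiplies $e^{ik\cdot y}$ by $(\theta+ik)^Ta(\theta+ik)=\theta^Ta\theta-\Omega_k$. Let $\hat\beta_k$ be the Fourier coefficients of $\beta[\rho]$. The $M$-symbol of $C$ is $\sum_k(\hat\beta_k\cdot\theta)e^{ik\cdot y}$, and that of $B$ sends $e^{ik\cdot y}$ to $\hat\beta_{-k}\cdot(\theta+ik)$. Taking $M$-symbols in (\ref{riccati}), we find
\begin{equation}\label{RZ}
Z:\ 1\mapsto\sum_k\frac{\hat\beta_k\cdot\theta}{\Omega_k}\,e^{ik\cdot y},\qquad
R:\ e^{ik\cdot y}\mapsto\frac{\hat\beta_{-k}\cdot(\theta+ik)}{\Omega_k}.
\end{equation}
Now $\cK-\ell^2L=RC$, and $S-I$ equals $Z|_{y=0}$ modulo $\cS^{2M}$. The terms with $k$ and $-k$ are complex conjugates, which gives the claim.

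\textit{2.} Write $\delta$ for the change in a series. The changes $\delta B$, $\delta C$, $\delta D$ and $\delta(D^{-1})$ lie in $\cS^{M+j}$. By (\ref{fixed}), so do $\delta R$ and $\delta Z$. Subtracting the two versions of (\ref{riccati}) gives
$$
(\delta R)D-A\,\delta R=-\delta B,\qquad D\,\delta Z-(\delta Z)A=-\delta C\qquad\text{modulo }\cS^{M+j+1}.
$$
So the symbols of $\delta R$ and $\delta Z$ are given by (\ref{RZ}), with $\omega$ in place of $\rho$. Finally, $\delta S=\delta Z|_{y=0}$ modulo $\cS^{2M+j}$, and $\delta\cK=(\delta R)C+R\,\delta C$ modulo $\cS^{2M+2j}$. As $M,j\ge1$, the claim follows.
\end{proof}

The next lemma is the only place where $d\ge2$ is used.

\begin{lemma}\label{span}
Let $d\ge2$, let $a$ be positive definite, and let $\lambda$ be a nonzero linear functional on $\cP$. Then $\lambda(f_a(k,c))\ne0$ for some $(k,c)$, and $\lambda(q_a(k,c))$ takes both signs.
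\end{lemma}

\begin{proof}
In the variables $a^{1/2}\theta$, $a^{1/2}k$ and $a^{-1/2}c$, we may assume $a=I$. Let $e,e'$ be any orthonormal pair, and write $\theta_1=e\cdot\theta$ and $\theta_2=e'\cdot\theta$. Take $k=\kappa e$ with $\kappa>0$, so that $\Omega_k=\kappa^2-2i\kappa\theta_1$. We use the expansion
$$
\frac1{\kappa^2+4\theta_1^2}=\sum_{j\ge0}(-4)^j\kappa^{-2j-2}\theta_1^{2j},
$$
and the fact that the powers $(e\cdot\theta)^n$ span the homogeneous polynomials of degree $n$.

First,
$$
f_I(k,e)=\Bigl[\frac{2\theta_1}{\kappa^2+4\theta_1^2}\Bigr],\qquad
f_I(k,ie)=\Bigl[\frac{-4\theta_1^2}{\kappa(\kappa^2+4\theta_1^2)}\Bigr].
$$
If $\lambda$ vanished on these for all $\kappa$ and $e$, it would vanish on all $\theta_1^n$ with $1\le n\le m$. It would then be zero.

Next, for real $\mu_1$ and $\mu_2$, direct multiplication gives
\begin{equation}\label{wave}
q_I(k,\,i\mu_1e+\mu_2e')=2\Bigl[\frac{\mu_2^2\theta_2^2+\mu_1\mu_2\kappa\,\theta_2-\mu_1^2\theta_1^2}{\kappa^2+4\theta_1^2}\Bigr].
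\end{equation}
Suppose that $\lambda$ is nonnegative on all these polynomials. We show that $\lambda=0$. Applied to $\lambda$ and to $-\lambda$, this proves the lemma.

Assume that $\lambda$ is nonzero in some even degree, and let $n$ be the largest such degree. Put $\varsigma=(-1)^{n/2-1}$. In (\ref{wave}), take first $\mu_1=0$ and then $\mu_2=0$, multiply by $\kappa^n$, and let $\kappa\to0$. We obtain
$$
\varsigma\lambda(\theta_2^2\theta_1^{n-2})\ge0\ge\varsigma\lambda(\theta_1^n).
$$
Averaged over all orthonormal pairs, both monomials become positive multiples of $|\theta|^n$. Hence $\lambda(|\theta|^n)=0$. The continuous function $e\mapsto\lambda((e\cdot\theta)^n)$ then has one sign and mean zero, so it vanishes. This contradicts the choice of $n$.

Thus $\lambda$ vanishes in all even degrees. Since $\mu_1\mu_2$ can have either sign, (\ref{wave}) now gives $\lambda(\theta_2\theta_1^{n-1})=0$ for every odd $n\le m$. This says that all tangential derivatives of $e\mapsto\lambda((e\cdot\theta)^n)$ vanish on the unit sphere. The sphere is connected and the function is odd, so the function is zero. Hence $\lambda=0$.
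\end{proof}

We next find waves whose leading effects cancel, and near which every effect can be produced.

\begin{lemma}\label{base}
Let $d\ge2$. There are an admissible list and amplitudes $\rho\in\cB^n$ such that $G_{a(x)}(\rho(x))=0$ for all $x$, and $G'_{a(x)}(\rho(x))$ has a right inverse with entries in $\cB$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be a compact set of positive definite matrices whose interior contains the closure of the range of $a(\cdot)$. By Lemma \ref{span} and compactness, there is a finite list with the following property. For every $a\in\mathcal A$ and every $\lambda\ne0$, some $\lambda(f_l)$ is nonzero and some $\lambda(q_l)$ is positive. Here $f_l=f_a(k_l,c_l)$ and $q_l=q_a(k_l,c_l)$. In particular, both families span $\cP$.

The function $\lambda\mapsto\sum_le^{\lambda(q_l)}$ is coercive and has a positive definite Hessian. Its minimizer therefore depends smoothly on $a$. At the minimizer, the positive weights $z_l=e^{\lambda(q_l)}$ satisfy $\sum_lz_lq_l=0$.

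Now list every wave twice, with amplitudes $\sqrt{z_l}$ and $-\sqrt{z_l}$. Call this amplitude vector $\rho^0(a)$. Then $G_a(\rho^0)=0$, and the derivative
$$
(\omega^+,\omega^-)\mapsto\Bigl(\sum_l(\omega_l^++\omega_l^-)f_l,\ 2\sum_l\sqrt{z_l}\,(\omega_l^+-\omega_l^-)q_l\Bigr)
$$
is onto. Let $\Theta(a)$ be its right inverse of minimal norm, which is smooth in $a$.

The map $\xi\mapsto G_a(\rho^0(a)+\Theta(a)\xi)$ vanishes at $0$, and its derivative there is the identity. Regard the wave vectors as further parameters. By the implicit function theorem and the compactness of $\mathcal A$, the map still has a nondegenerate zero near $0$ after any sufficiently small change of the wave vectors. This zero is smooth in $a$ on the interior of $\mathcal A$. Choose the changed vectors to be rational, with all $\pm k_l$ distinct.

Finally, multiply all $k_l$ and $c_l$ by a common denominator $K$ of the wave vectors. This replaces $f_l(\theta)$ by $f_l(\theta/K)$ and $q_l(\theta)$ by $K^2q_l(\theta/K)$. These are invertible linear maps of $\cP$, so the zero and the surjectivity persist. The list is now admissible. Composing the amplitudes and a smooth right inverse with $a(x)$ completes the proof.
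\end{proof}

\subsection{Proof of Theorem \ref{matching}}
Take the list and the amplitudes $\rho$ from Lemma \ref{base}. Define the \emph{defect} of $\beta$ to be the pair $(S-S^*,\ \cK-\cK^*)$ with all terms $\partial^\alpha$, $|\alpha|>m$, deleted. We arrange by induction on $j=1,\dots,m+1$ that
\begin{equation}\label{defect}
\text{the defect lies in }\cS^{M+j}\times\cS^{2M+j}.
\end{equation}

For $j=1$, take $\beta=\ell^M\beta[\rho]$. Then (\ref{defect}) follows from the first part of Lemma \ref{symbols}, the identity $G_a(\rho)=0$, and the hypothesis on $S^*$ and $\cK^*$.

Suppose (\ref{defect}) holds for some $j\le m$. The defect annihilates constants, so its pair of symbols is a function $F\in C_b^\infty(\R^d;\cP\times\cP)$. Use the right inverse of Lemma \ref{base} to solve $G'_a(\rho)\omega=-F$, and add $\ell^{M+j}\beta[\omega]$ to $\beta$. By the second part of Lemma \ref{symbols}, the symbols of the new defect vanish. This is (\ref{defect}) for $j+1$.

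At the end, the defect is $\cO(\ell^{m+1})$. The deleted terms are also $\cO(\ell^{m+1})$, because they have order greater than $m$ and come from series in $\cS^0$. Every step preserves periodicity in $x$ and polynomial dependence on a parameter. \qed

\subsection{Proof of Theorem \ref{main}}
Let $i_0=2$ for a symmetric scheme and $i_0=1$ otherwise. For odd $N$, put $M=i_0(N-1)/2-1$. Since $\nu<i_0/4$, we can fix $N$ so large that
$$
M\ge r+2,\qquad \frac{M-1-r}{2N}\ge\nu .
$$
Let $\ell=2^{-j(h)}/(2\pi)$, where $j(h)$ is the smallest integer with $\ell^N\le\sqrt h$. Then $\sqrt h=\tau\ell^N$ with $1\le\tau<2^N$. We treat $\tau$ as a parameter.

By Theorem \ref{expansion}, the series of the scheme have the form
$$
S^\chi=I+\sum_{i\ge i_0}\eps^iS_i^\chi,\qquad \cL^\chi=L+\sum_{i\ge i_0}\eps^i\cL_i^\chi,
$$
where $S_i^\chi$ has order at most $i$ and $\cL_i^\chi$ has order at most $i+2$. Substitute $\eps=\tau\ell^N$, and call the resulting series in $\ell$ by the names $S^*$ and $\cL^*$. Put $\cK^*=\ell^2\cL^*$. Then $S^*-I$ and $\cK^*-\ell^2L$ annihilate constants and lie in $\cS^{(N-1)i_0}=\cS^{2M+2}$.

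Apply Theorem \ref{matching} with $m=2Np+1$, and define
$$
b_h(x)=b(x)+\ell^{-1}\beta\Bigl(x,\frac{x-x_0}\ell\Bigr).
$$
Then $\|b_h-b\|_{C^r}=\cO(\ell^{M-1-r})=\cO(h^\nu)$.

Let $x\in x_0+2^{-j(h)}\Z^d$. Then $(x-x_0)/\ell\in2\pi\Z^d$. So the solution of (\ref{modified}) started at $x$ is the first component of (\ref{doubled}), with $\eps=\ell$. The series $S$ and $\cL=\ell^{-2}\cK$ of this system agree with $S^*$ and $\cL^*$ up to $\cO(\ell^{2Np})$. By (\ref{uj}), the two series $Su$ agree to the same order.

Now apply Theorem \ref{expansion} to the scheme with $J=2p-1$, and to the diffusion with $J=2Np-1$. The two truncated sums are identical. The remainders are $\cO(h^p)$ and $\cO(\ell^{2Np})=\cO(h^p)$, and the second is uniform in $\tau$ by Remark \ref{parameter}. This proves the estimate.

If $H$ is $\Z^d$-periodic, then $\beta$ is $\Z^d$-periodic in $x$. So is $b_h$, because $1/\ell\in2\pi\Z$ for small $h$. Both applications of Theorem \ref{expansion} then allow $T=\infty$. \qed

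\section{Limits to Second Order Approximation}\label{seclimits}
The exponent $1/2$ and the restriction on starting points are forced already at order two, even if the diffusion coefficient may also be changed. We show this for the symmetric scheme
$$
\chi_{n+1}=\chi_n+\sqrt h\,\gamma(n),\qquad \gamma(n)\text{ uniform on }\{-1,1\}^d .
$$
Here $L=\frac12\Delta$. By Taylor's theorem, one step acts on $\cB$ as $P_h+h^2L_1+\cO(h^3)$, where $L_1=-\frac1{12}\sum_j\partial_j^4$. These operators commute, so for $t=nh\le2$ we have
\begin{equation}\label{walk}
\E_xg(\chi_n)=P_tg(x)+ht\,P_tL_1g(x)+\cO(h^2),
\end{equation}
uniformly in $x$ and over bounded sets of $g\in\cB$.

\begin{theorem}\label{limits}
Let $X^h$ be diffusions with generators $L+V_h$, where
$$
V_h=\sum_{1\le|\alpha|\le2}v_\alpha^h(x)\,\partial^\alpha,\qquad v_\alpha^h\in\cB,\qquad \eta_h:=\max_\alpha\|v^h_\alpha\|_{C^2}\to0 .
$$
Put $e_h(g,x)=\max_{1\le nh\le2}|\E_xg(\chi_n)-\E_xg(X^h_{nh})|$.
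\begin{enumerate}
\item If $e_h(g,0)=o(h)$ for every $g\in\cB$, then $\liminf_{h\to0}\eta_h/\sqrt h>0$.
\item There is no open ball $Q$ such that $\sup_{x\in Q}e_h(g,x)=o(h)$ for every $g\in\cB$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{1.} Let $p_t$ be the density of Brownian motion started at $0$. Choose $\phi\in C_c^\infty(1,2)$ with $\int\phi(t)t^{-j}dt=0$ for $0\le j\le3$ and $\int\phi(t)t^{-4}dt=1$. Choose a nonzero, nonnegative $\xi\in C_c^\infty(\R^d)$, and put
$$
\varphi(t,x)=\frac{\phi(t)\xi(x)}{p_t(x)},\qquad \psi=(\partial_t+L)\varphi .
$$
Since $p_t\,\partial^\alpha\varphi=\phi(t)\,(\nabla+x/t)^\alpha\xi$, we have
\begin{equation}\label{moments}
\int P_tV_h\varphi(t,0)\,dt=0,\qquad
c_0:=-\int P_tL_1\varphi(t,0)\,dt=\frac1{12}\int\sum_jx_j^4\,\xi\,dx>0 .
\end{equation}

For $F\in\cB$ and $t\le2$, It\^o's formula gives
$$
|\E_0F(X_t^h)-P_tF(0)|=\Bigl|\E_0\int_0^tV_hP_{t-s}F(X_s^h)\,ds\Bigr|\le C\eta_h\|F\|_{C^2}.
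$$
Apply It\^o's formula to $\varphi$, and then this bound with $F=V_h\varphi(t,\cdot)$. By (\ref{moments}),
\begin{equation}\label{quadratic}
\int\E_0\psi(t,X_t^h)\,dt=-\int\E_0V_h\varphi(t,X_t^h)\,dt=\cO(\eta_h^2).
\end{equation}

The integrand on the left has compact support in $(1,2)$ and a uniformly bounded second derivative. So the integral equals its Riemann sum on $h\mathbb N$ up to $\cO(h^2)$. By the Banach--Steinhaus theorem in the Fr\'echet space $\cB$, the hypothesis holds uniformly over the compact family $g=\psi(t,\cdot)$, $1\le t\le2$. Using (\ref{walk}), the left side of (\ref{quadratic}) is therefore
$$
\int\bigl(P_t\psi+ht\,P_tL_1\psi\bigr)(t,0)\,dt+o(h)=c_0h+o(h).
$$
The last step uses $P_t\psi=\frac d{dt}P_t\varphi$ and an integration by parts. Hence $c_0h+o(h)\le C\eta_h^2$.

\textit{2.} Suppose that such a ball exists. Fix $\omega\in\R^d$, and put
$$
u^h(t,x)=\E_xe^{i\omega\cdot X_t^h},\qquad u^0(t,x)=e^{i\omega\cdot x-t|\omega|^2/2},\qquad \Lambda(\omega)=-\frac1{12}\sum_j\omega_j^4 .
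$$
The functions $\partial_t^2u^h$ are uniformly bounded, so linear interpolation between grid times costs $\cO(h^2)$. By the hypothesis and (\ref{walk}), $(u^h-u^0)/h\to t\Lambda u^0$ uniformly on $(5/4,7/4)\times Q$. Since $\eta_h\to0$, it follows that
$$
h^{-1}V_hu^0=(\partial_t-L-V_h)\frac{u^h-u^0}h\longrightarrow\Lambda u^0
$$
in the sense of distributions on that set. Test this against $\phi/u^0$, where $\phi(t,x)$ is a test function of integral one. We obtain, for every $\omega$,
$$
\sum_{1\le|\alpha|\le2}(i\omega)^\alpha\,h^{-1}\iint\phi\,v_\alpha^h\,dx\,dt\longrightarrow\Lambda(\omega).
$$
A pointwise limit of polynomials of degree at most two cannot have degree four.
\end{proof}

\section{Conclusion}
Under (A1)--(A3) and in dimension at least two, a stochastic scheme follows an autonomous SDE to every weak order, and only the drift has to be changed. On the torus the approximation is uniform over all times $t\ge t_0$. In the elliptic case, the formal expansion of \cite{DF} is thus realized by an actual diffusion. The higher derivatives that obstruct the classical approach can be produced by oscillating corrections, whose size for symmetric schemes is essentially $\sqrt h$.

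The theorem concerns the law at one time, and we make no claim about joint laws at several times. We have not decided whether the auxiliary coordinate is necessary when $d=1$. Degenerate noise and the small noise scaling of \cite{LTE,AP,Lu} are also outside our assumptions.

\begin{thebibliography}{99}
\bibitem{AVZ} A. Abdulle, G. Vilmart and K. C. Zygalakis. High order numerical approximation of the invariant measure of ergodic SDEs. \emph{SIAM J. Numer. Anal.} 52, 2014.
\bibitem{AP} S. Ankirchner and S. Perko. Approximating stochastic gradient descent with diffusions: error expansions and impact of learning rate schedules. Preprint, 2021.
\bibitem{BLP} A. Bensoussan, J.-L. Lions and G. Papanicolaou. \emph{Asymptotic Analysis for Periodic Structures}. North-Holland, 1978.
\bibitem{BL} E. Bronasco and A. Laurent. Hopf algebra structures for the backward error analysis of ergodic stochastic differential equations. arXiv preprint, 2024.
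\bibitem{Chang} K. W. Chang. Singular perturbations of a general boundary value problem. \emph{SIAM J. Math. Anal.} 3, 1972.
\bibitem{DF} A. Debussche and E. Faou. Weak backward error analysis for SDEs. \emph{SIAM J. Numer. Anal.} 50, 2012.
\bibitem{HLW} E. Hairer, C. Lubich and G. Wanner. \emph{Geometric Numerical Integration}. Second edition, Springer, 2006.
\bibitem{Kunita} H. Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
\bibitem{LTE} Q. Li, C. Tai and W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. \emph{International Conference on Machine Learning}, 2017.
\bibitem{Lu} E. Lu. First and second order approximations to stochastic gradient descent methods with momentum terms. arXiv preprint, April 2025.
\bibitem{Nash} J. Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.} 60, 1954.
\bibitem{Shardlow} T. Shardlow. Modified equations for stochastic differential equations. \emph{BIT Numer. Math.} 46, 2006.
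\bibitem{TT} D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.} 8, 1990.
\bibitem{Taylor} G. I. Taylor. Dispersion of soluble matter in solvent flowing slowly through a tube. \emph{Proc. Roy. Soc. London A} 219, 1953.
\bibitem{VA} M. Vergassola and M. Avellaneda. Scalar transport in compressible flow. \emph{Physica D} 106, 1997.
\bibitem{Zygalakis} K. C. Zygalakis. On the existence and the applications of modified equations for stochastic differential equations. \emph{SIAM J. Sci. Comput.} 33, 2011.
\end{thebibliography}

\end{document}
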